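# A Multiple-Corrector Algorithm for $P_*(\kappa)$ Linear Complementarity Problems with a Number of Factorizations Independent of $n$ and $\kappa$

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Zhang and Zhou solved $P_*(\kappa)$ linear complementarity problems by a Mehrotra-type algorithm in $O((1+\kappa)^{5/2}n^{3/2}L)$ iterations, where $L=\lceil\log_2((x^0)^{\rm T}s^0/\varepsilon)\rceil$ and every iteration factorizes one matrix. We keep one factorization per iteration and use it for a sequence of correctors of a new kind. We assume exact real arithmetic, a known $\kappa$, and a strictly feasible starting point in a fixed wide neighborhood of the central path. One variant of the algorithm then stops after at most $L$ iterations, whatever $n$ and $\kappa$ are, and makes $O((1+\kappa)^{5/2}\sqrt n\,L)$ solves with the computed factors. The other stops after $O((1+\kappa)L)$ iterations and makes $O((\sqrt{(1+\kappa)n}+(1+\kappa)n^{1/3})L)$ solves.

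**Keywords** $P_*(\kappa)$ linear complementarity problems; multiple correctors; wide neighborhood; iteration complexity; interior point method.

**MR(2020) Subject Classification** 90C33; 90C51; 90C60

## 1. Introduction

A factorization in an interior point method (IPM) usually costs much more than a solve with its factors. For this reason Mehrotra's algorithm [1] uses each factorization twice, and Gondzio's multiple correctors [2] use it several times. Li, Zhang and Zhou [3] carried the Mehrotra-type algorithm of Salahi and Terlaky [4] over to $P_*(\kappa)$ linear complementarity problems (LCPs) and proved an $O((1+\kappa)^{5/2}n^{3/2}L)$ iteration bound.

Other IPMs attain $O((1+\kappa)\sqrt nL)$ iterations, in a narrow neighborhood [5] and in a wide one [6]. Ma, Végh and Vladu [7] recently obtained $O(\min\{(1+\kappa)\sqrt n,\sqrt{1+\kappa}\,n^{9/8}\}L)$. All these methods factorize a new matrix at every iteration. For linear optimization, Jiang, Kyng and Zöcklein [8] need only logarithmically many matrix inversions. Their method is randomized, reads the entries of an explicit projection matrix, and relies on the orthogonality of primal and dual directions.

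In this paper we show that the number of factorizations for a $P_*(\kappa)$ LCP can be made independent of both $n$ and $\kappa$, while the number of solves grows only like $\sqrt n$. The table gives the orders of the bounds for a fixed neighborhood, with $\bar\kappa=1+\kappa$.

| Method | Iterations (factorizations) | Solves |
|---|---|---|
| [3] | $\bar\kappa^{5/2}n^{3/2}L$ | same order |
| [5, 6] | $\bar\kappa\sqrt nL$ | same order |
| [7] | $\min\{\bar\kappa\sqrt n,\sqrt{\bar\kappa}\,n^{9/8}\}L$ | same order |
| Variant A (Corollary 3.9) | $\bar\kappa L$ | $(\sqrt{\bar\kappa n}+\bar\kappa n^{1/3})L$ |
| Variant B (Theorem 3.8) | $L$ | $\bar\kappa^{5/2}\sqrt nL$ |

Variant B improves the iteration bounds of [3, 5–7] for every $\kappa$. Variant A also improves their bounds on the total number of solves when $\kappa\to\infty$ and $\kappa=o(n^{19/12})$. For larger $\kappa$ we do not improve the number of solves in [7].

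Our correctors are not Mehrotra's second-order term. They are steps of a Douglas–Rachford splitting [9] in which different indices are updated at different rates. Updating large coordinates more often is also a main idea of [8]. Charging each matrix-vector product either to progress or to learning part of the matrix appears in [10].

The main difficulty is that for $\kappa>0$ the gap $x^{\rm T}s$ need not be convex on the feasible set. An average of good trial points may then have a large gap, because $x_i$ and $s_i$ may both be large. We prevent this by a penalty that is built up during the corrections. We bound the cost of the penalty with a point on a weighted central path, chosen after the corrections have been made.

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, and $a_+=\max\{a,0\}$. Products, roots, maxima and inequalities of vectors are componentwise. A point $z=(x,s)$ is viewed as a list of $n$ pairs $z_i=(x_i,s_i)$. The two parts of any other $u\in\mathbb R^n\times\mathbb R^n$, or of $u\in\mathbb R^2$, are written $u'$ and $u''$. We also put

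$$
\begin{aligned}
&G(z)=\sqrt{xs},\qquad [z,u]=x^{\rm T}u''+s^{\rm T}u',\qquad \mu_g=x^{\rm T}s/n,\\
&\mathcal F^0=\{(x,s)>0: s=Mx+q\},\qquad V=\{u:u''=Mu'\}.
\end{aligned}
$$

## 2. Preliminaries

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for $(x,s)$ with

$$
s=Mx+q,\qquad x\ge0,\quad s\ge0,\qquad x^{\rm T}s=0. \tag{1}
$$

**Definition 2.1** *For $\kappa\ge0$, the matrix $M$ belongs to $P_*(\kappa)$ if $x^{\rm T}Mx\ge-4\kappa\sum_i(x_i(Mx)_i)_+$ for every $x\in\mathbb R^n$.*

We assume throughout that $M\in P_*(\kappa)$ and $\mathcal F^0\ne\emptyset$. We use one classical result.

**Lemma 2.2** (Kojima, Megiddo, Noma and Yoshise [11]) *For every positive $v\in\mathbb R^n$ there is a unique $z\in\mathcal F^0$ with $G(z)=v$.*

The parameter $\kappa$ enters the analysis through the next inequality.

**Lemma 2.3** *Let $z,\hat z\in\mathcal F^0$, $v=G(z)$ and $\hat v=G(\hat z)$. Then*

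$$
\sum_i\big(\sqrt{x_i\hat s_i}-\sqrt{\hat x_is_i}\big)^2\le(1+4\kappa)\|v-\hat v\|^2,\qquad
[z,\hat z]\le(1+4\kappa)(\|v\|^2+\|\hat v\|^2).
$$

**Proof** Let $\pi_i$ be the $i$th term of the first sum. Then $(x_i-\hat x_i)(s_i-\hat s_i)=(v_i-\hat v_i)^2-\pi_i$, and the positive part of this number is at most $(v_i-\hat v_i)^2$. Definition 2.1 applied to $x-\hat x$ gives the first inequality. The second follows from $[z,\hat z]=\sum_i\pi_i+2v^{\rm T}\hat v$. □

We next describe the matrix to be factorized. For a reference point $z^\circ\in\mathcal F^0$ and a number $\Omega\ge0$, define norms on $\mathbb R^2$ by

$$
\|u\|_i^2=\frac{(s_i^\circ u')^2+(x_i^\circ u'')^2+\Omega(s_i^\circ u'+x_i^\circ u'')^2}{x_i^\circ s_i^\circ},\qquad i=1,\dots,n. \tag{2}
$$

On $\mathbb R^n\times\mathbb R^n$ let $\|u\|_W^2=\sum_i\|u_i\|_i^2=u^{\rm T}Wu$. The corresponding inner products are $\langle\cdot,\cdot\rangle_i$ and $\langle\cdot,\cdot\rangle_W$. The $W$-orthogonal projector onto $V$ is

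$$
P=NH^{-1}N^{\rm T}W,\qquad N=\begin{pmatrix}I\\M\end{pmatrix},\qquad H=N^{\rm T}WN. \tag{3}
$$

A *factorization* is a Cholesky factorization of the positive definite $n\times n$ matrix $H$. A *solve* is one application of $P$. It takes two triangular substitutions, one product with each of $M$ and $M^{\rm T}$, and $O(n)$ further operations. We use exact real arithmetic, and count finding the roots of a polynomial of degree at most four as $O(1)$ operations.

For a positive diagonal matrix $T$, the substitution $(x,s)\mapsto(T^{-1}x,Ts)$ replaces $M$ by $TMT\in P_*(\kappa)$. Applied to all points and directions, it preserves $G$, $[\cdot,\cdot]$ and the norms (2). Such a rescaling therefore needs no new factorization.

## 3. Algorithm and complexity analysis

As in [3], we use the wide neighborhood

$$
\mathcal N_\infty^-(\gamma)=\{z\in\mathcal F^0: xs\ge\gamma\mu_ge\}.
$$

Here $\gamma\in(0,\frac14]$ need not depend on $\kappa$. The algorithm uses a small absolute constant $\sigma\in(0,\frac14]$, which is fixed in the proofs of Lemma 3.5 and Theorem 3.7. The letter $C$ denotes absolute constants that do not depend on $\sigma$ and may change from line to line.

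The two variants have the following parameters.

- **Variant A.** Choose any integer $m\ge1/\sigma$ and put
$$
\Omega=\frac{\bar\kappa}{\sigma m},\qquad \eta=\frac1{\sqrt{1+\Omega}},\qquad
\theta=\min\Big\{\frac{\sigma^2}{\bar\kappa},\ \frac{\eta m}{128}\sqrt{\frac{\gamma}{\bar\kappa n}}\Big\}.
$$
- **Variant B.** Put
$$
\Omega=0,\qquad\theta=\frac{\sigma^2}{\bar\kappa},\qquad\eta=\theta^2,\qquad
m=\Big\lceil\frac{128}\theta\sqrt{\frac{\bar\kappa n}\gamma}\,\Big\rceil .
$$

**Algorithm 1**

**Input:** $\kappa$; $\gamma\in(0,\frac14]$; $\varepsilon>0$; a starting point $z=(x^0,s^0)\in\mathcal N_\infty^-(\gamma)$.

**While** $x^{\rm T}s>\varepsilon$, perform the following *iteration*.

1. (Factorization Step) Set $z^\circ=z$ and factorize the matrix $H$ in (3).
2. (Corrector Step) Replace $z$ by the output $z^+$ of Procedure 2. In variant A do this once. In variant B repeat it until $x^{\rm T}s\le\frac12(x^\circ)^{\rm T}s^\circ$.

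To describe a corrector step, let $v=G(z)$ and rescale so that $z_i=(v_i,v_i)$ for all $i$. Put

$$
\lambda=\sqrt{\gamma\mu_g},\qquad \omega=\max\{(1-\theta)v,\lambda e\},\qquad r=\omega-v,\qquad
h=2\theta\sqrt{\bar\kappa}\,\|v\|,\qquad\beta=\frac{\eta\lambda m}{64}.
$$

The vector $\omega$ is the target for $G$. For $u\in\mathbb R^2$ and $a\in\mathbb R^2_+$ define

$$
\begin{aligned}
K_i&=\{u: z_i+u>0,\ G(z_i+u)\ge\omega_i\},& \phi_i(u)&=v_i(u'+u''-2r_i),\\
b_i(u)&=\big(z_i+u-(2\omega_i,2\omega_i)\big)_+,& f_i(u;a)&=\phi_i(u)+a''b_i'(u)+a'b_i''(u).
\end{aligned}
$$

The set $K_i$ is closed and convex. The function $f_i$ is convex in $u$ and nondecreasing in $a$. If $u\in K_i$, the components of $z_i+u$ are positive and have sum at least $2\omega_i$. Hence

$$
0\le v_i\big(b_i'(u)+b_i''(u)\big)\le\phi_i(u),\qquad u\in K_i. \tag{4}
$$

The procedure runs in an artificial time $t\in[0,m]$. Each index $i$ has a *level* $\ell_i$ and vectors $d_i,a_i\in\mathbb R^2$, all initially zero. To *refresh* $i$ means to set

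$$
y_i=2^{\ell_i}d_i,\qquad
p_i=\arg\min_{u\in K_i}\Big\{f_i(u;a_i)+\tfrac12\|u-y_i\|_i^2\Big\},\qquad w_i=y_i-p_i. \tag{5}
$$

These three vectors stay fixed until the next refresh of $i$. Meanwhile $d$ and $a$ change at the piecewise constant rates

$$
\dot d=\delta:=P(p-w)-p,\qquad \dot a_i=\frac\sigma m\,b_i(p_i). \tag{6}
$$

Thus a large trial value of $x_i$ makes later large values of $s_i$ expensive, and conversely. Call $i$ *saturated* if $\|d_i\|_i\ge2^{-\ell_i/8}\beta$.

**Procedure 2**

Set $t=0$. **While** $t<m$, perform the following *round*.

1. For every saturated $i$, increase $\ell_i$ by one and reset $d_i$ to zero.
2. Refresh all indices and set $t_0=t$. Index $i$ is *due* at the times $t_0+j2^{-\ell_i}$, $j\ge1$.
3. Let $t$ increase, and end the round at the first time when
   - (a) $t=\min\{t_0+1,m\}$, or
   - (b) $\int_{t_0}^t\|\delta\|_W^2=\beta^2$, or
   - (c) a due index is saturated.

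   Before that time, refresh each index whenever it is due.

**Output:** $z^+=\hat z(m)$, where

$$
\hat z(t)=z+\frac\sigma m\int_0^tP(p-w)+2\theta^2(z^\circ-z). \tag{7}
$$

**Remark 3.1** In (5), $f_i$ is affine on each of four rectangular regions and $K_i$ is bounded by a hyperbola. Stationary points on the hyperbola solve quartic equations, so (5) takes $O(1)$ operations once $d_i$ and $a_i$ are known. In variant A the last term of (7) is zero.

We first analyze one corrector step. We assume that $z\in\mathcal F^0$ and

$$
v\ge\tfrac34\lambda e,\qquad \|\rho\|\le\tfrac\theta4\|v\|,\qquad\text{where }\rho=(\lambda e-v)_+, \tag{8}
$$

and that $v^\circ=G(z^\circ)$ and $z^\circ$ satisfy

$$
v^\circ\ge\tfrac34\lambda e,\qquad \|v^\circ\|^2\le2\|v\|^2,\qquad z\ge\theta^2z^\circ. \tag{9}
$$

These conditions are verified by induction in Theorem 3.8.

**Lemma 3.1** *The following statements hold.*

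1) *$-\theta v\le r\le v/3$, $\ \bar\kappa\|r\|^2\le h^2\le\beta^2$, and $v^{\rm T}r\le-\frac\theta4\|v\|^2$.*

2) *If $\|u\|_i\le16\beta/m$, then $\pm u\le z_i/3$. In variant B, moreover, $\pm u\le\theta^2z_i^\circ/3$.*

**Proof** 1) We have $r=\max\{-\theta v,\lambda e-v\}$. So (8) gives $-\theta v\le r\le v/3$ and $\|r\|\le\theta\|v\|+\|\rho\|\le2\theta\|v\|$. Since $\|v\|=\lambda\sqrt{n/\gamma}$, the choice of parameters gives $h\le\beta$. Finally $r\le-\theta v+\theta\lambda e+\rho$, and hence

$$
v^{\rm T}r\le\big(-1+\sqrt\gamma+\tfrac14\big)\theta\|v\|^2\le-\tfrac\theta4\|v\|^2 .
$$

2) Note that $16\beta/m=\eta\lambda/4$. In variant A we have $\|u\|\le\|u\|_i\le\lambda/4\le v_i/3$. In variant B both $|u'|/x_i^\circ$ and $|u''|/s_i^\circ$ are at most $\|u\|_i/v_i^\circ\le\theta^2/3$, and $\theta^2z^\circ\le z$ by (9). □

Fix any time $t\le m$ reached by the procedure. Integrals without limits are over $[0,t]$. Let $d_{i\ell}$ be the integral of $\delta_i$ over the times at which $i$ has level $\ell$, so that $d_i=d_{i\ell_i}$. Define

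$$
D=\int\delta,\qquad E=\frac12\sum_{i,\ell}2^\ell\|d_{i\ell}\|_i^2,\qquad
c_i=\frac\sigma m\int\phi_i(p_i),\qquad\Psi=\sum_i(c_i+a_i'a_i'').
$$

By (4), $v_i(a_i'+a_i'')\le c_i$. Put $\tilde z=z+\frac\sigma m\int p$. By (6) and (7), $\hat z=\tilde z+\xi+\zeta$, where

$$
\xi=\frac\sigma mD,\ \ \zeta=0\quad\text{(variant A)};\qquad
\xi=-2\theta^2z,\ \ \zeta=\frac\sigma mD+2\theta^2z^\circ\quad\text{(variant B)}.
$$

We measure these two error terms by

$$
\nu_i=\frac{|\xi_i'+\xi_i''|}2+\frac{(\xi_i'-\xi_i'')^2}{4v_i},\qquad
\Xi=\bar\kappa\|\nu\|^2+\|\xi\|^2+[z,\zeta],
$$

and we put $Q=\Psi+h^2+\Xi$.

A *window* of $i$ is an interval from one refresh of $i$ to the next, or to time $t$. It lies within one round. If $i$ has level $\ell$ there, its length is at most $2^{-\ell}$.

**Lemma 3.2** *We have $\|D_i\|_i\le16\beta$ for all $i$, and $\|D\|_W^2\le4E$. Moreover $\pm\xi\le z/4$ and $0\le\zeta\le3z$. In variant B, $\theta^2z^\circ\le\zeta\le3\theta^2z^\circ$.*

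**Proof** An index is not saturated when it is refreshed. By rule (b) and the Cauchy–Schwarz inequality, $d_i$ changes by at most $2^{-\ell/2}\beta$ in norm during a window at level $\ell$. Therefore

$$
\|D_i\|_i\le\sum_\ell\|d_{i\ell}\|_i\le\beta\sum_{\ell\ge0}(2^{-\ell/8}+2^{-\ell/2})\le16\beta .
$$

Also $\|D_i\|_i^2\le(\sum_\ell2^{-\ell})\sum_\ell2^\ell\|d_{i\ell}\|_i^2$, which gives $\|D\|_W^2\le4E$. The remaining claims follow from (9) and Lemma 3.1 2) applied to $D_i/m$. □

The next lemma compares the trial directions $p$ with any feasible direction that reaches the target.

**Lemma 3.3** *Let $u^*\in V$ satisfy $u_i^*\in K_i$ for all $i$, and put $F=\sum_if_i(u_i^*;a_i(t))$. Then*

$$
\frac m{2\sigma}\Psi+E+\frac12\int\|\delta\|_W^2\le mF+\langle D,u^*\rangle_W. \tag{10}
$$

**Proof** By (6), $\delta+p\in V$, and $\delta+w=-(I-P)(p-w)$ is $W$-orthogonal to $V$. Expanding $\langle\delta+w,\delta+p-u^*\rangle_W=0$ and using $y=p+w$ gives

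$$
\langle w,p-u^*\rangle_W+\langle y,\delta\rangle_W+\|\delta\|_W^2=\langle\delta,u^*\rangle_W. \tag{11}
$$

Consider a window $J$ of $i$, with level $\ell$ and length $\Delta\le2^{-\ell}$. Over $J$, the quantity $2^{\ell-1}\|d_i\|_i^2$ increases by

$$
\int_J\langle y_i,\delta_i\rangle_i+2^{\ell-1}\Big\|\int_J\delta_i\Big\|_i^2
\le\int_J\Big(\langle y_i,\delta_i\rangle_i+\frac12\|\delta_i\|_i^2\Big).
$$

Summing over all windows and indices, we get

$$
E+\frac12\int\|\delta\|_W^2\le\int\big(\langle y,\delta\rangle_W+\|\delta\|_W^2\big). \tag{12}
$$

Now let $a$ be the value of $a_i$ at the start of $J$, and let $b=b_i(p_i)$. The optimality condition of (5) and the inequality $a\le a_i(t)$ give

$$
\langle w_i,p_i-u_i^*\rangle_i\ge f_i(p_i;a)-f_i(u_i^*;a_i(t)). \tag{13}
$$

Over $J$, the quantity $\frac m\sigma a_i'a_i''$ increases by $\Delta(a''b'+a'b''+\frac{\sigma\Delta}mb'b'')$. We claim that

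$$
\frac{\sigma\Delta}m\,b'b''\le\frac12\phi_i(p_i). \tag{14}
$$

We may suppose $b>0$. Then $p_i\ge b$, because $2\omega_i\ge v_i$. Moreover $p_i$ is interior to $K_i$, and $f_i(\cdot\,;a)$ has positive partial derivatives there. Differentiating the objective of (5) in the direction $p_i$ gives $\langle y_i-p_i,p_i\rangle_i>0$. Hence $\|p_i\|_i\le\|y_i\|_i\le2^\ell\beta$. Lemma 3.1 2), applied to $\Delta p_i/m$, shows that $\Delta b'/m\le v_i$. Now (14) follows from (4).

By (14), $\Delta f_i(p_i;a)$ is at least $\frac m{2\sigma}$ times the increase of $c_i+a_i'a_i''$ over $J$. Integrating (13) and summing over $i$ yields $\int\langle w,p-u^*\rangle_W\ge\frac m{2\sigma}\Psi-mF$. Together with (11) and (12), this proves (10). □

Inequality (10) holds for all admissible $u^*$ at once, so we may choose $u^*$ depending on $\hat z$. This choice replaces convexity of the gap.

**Lemma 3.4** *Let $\tau=\sigma t/m$. Then $\hat z\in\mathcal F^0$, and $\hat v=G(\hat z)$ has the following properties.*

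1) *$\hat v\ge v+\tau r-\nu$.*

2) *$\|\hat v\|^2\le\|v\|^2+2\tau v^{\rm T}r+2v^{\rm T}\nu+CQ$.*

3) *There is $z^*\in\mathcal F^0$ with $\omega\le G(z^*)\le3\hat v$ such that $u^*=z^*-z$ satisfies $\sum_if_i(u_i^*;a_i(t))\le CQ$.*

**Proof** We have $\tilde z=(1-\tau)z+\frac\sigma m\int(z+p)$ and $b_i(p_i)\le z_i+p_i\le b_i(p_i)+(2\omega_i,2\omega_i)$. With $\tau\le\frac14$ and Lemma 3.2, this gives

$$
a+\tfrac34z\le\tilde z\le a+2z,\qquad a+\tfrac12z\le\hat z\le a+6z. \tag{15}
$$

Since $\hat z-z\in V$ by (7), we get $\hat z\in\mathcal F^0$. Also $0\le\zeta\le3z$ implies

$$
\|\xi+\zeta\|^2\le2\|\xi\|^2+6[z,\zeta]\le6\,\Xi. \tag{16}
$$

In the estimates for a single index we omit the subscript $i$. By the definition of $c$,

$$
\tilde x+\tilde s=2(v+\tau r)+c/v. \tag{17}
$$

1) The function $G$ is increasing, concave and positively homogeneous, and $G(z+p)\ge\omega$ at all times. Hence

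$$
G(\tilde z)\ge v+\tau r,\qquad \hat v\ge\tau\omega+G((1-\tau)z+\xi). \tag{18}
$$

Both components $X,S$ of $(1-\tau)z+\xi$ are at least $v/2$. Thus

$$
\sqrt{XS}=\frac{X+S}2-\frac{(X-S)^2}{2(\sqrt X+\sqrt S)^2}\ge(1-\tau)v-\nu ,
$$

and 1) follows.

2) Put $U=\hat z-z$, so that $\hat v^2=v^2+v(U'+U'')+U'U''$. By (17),

$$
U'+U''=2\tau r+c/v+\xi'+\xi''+\zeta'+\zeta''\le2\tau r+2\nu+c/v+\zeta'+\zeta''. \tag{19}
$$

If $c\le v^2$, the equality in (19) gives

$$
U'U''\le\tfrac14(U'+U'')^2\le C(c+r^2+\|\xi+\zeta\|^2).
$$

If $c>v^2$, then (15) gives $U'U''\le(a'+5v)(a''+5v)\le a'a''+30c$. Summing over the indices and using (16) proves 2).

3) Put $v^*=\max\{\omega,\ \hat v+(1-\tau)r-\nu\}$. By 1), $|v^*-\hat v|\le|r|+\nu$. Since $\hat v\ge v/2$ and $|r|\le v/3$, we also have $v^*\le3\hat v$. Lemma 2.2 provides $z^*\in\mathcal F^0$ with $G(z^*)=v^*$. By Lemma 2.3, the numbers $\pi_i=(\sqrt{\hat x_is_i^*}-\sqrt{x_i^*\hat s_i})^2$ satisfy

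$$
\sum_i\pi_i\le8\bar\kappa(\|r\|^2+\|\nu\|^2)\le8Q. \tag{20}
$$

We first bound $\phi(u^*)=2v(v^*-\omega)+v(\sqrt{x^*}-\sqrt{s^*})^2$. From $2\hat v\le\hat x+\hat s$ and (19),

$$
2v(v^*-\omega)=2v(\hat v-v-\tau r-\nu)_+\le c+v(\zeta'+\zeta''). \tag{21}
$$

By (17) and (18), $v(\sqrt{\tilde x}-\sqrt{\tilde s})^2\le c$. By (15), $|\sqrt{\hat x}-\sqrt{\tilde x}|\le|\xi'+\zeta'|/\sqrt v$, and likewise for $s$. Hence

$$
v(\sqrt{\hat x}-\sqrt{\hat s})^2\le3c+3\|\xi+\zeta\|^2. \tag{22}
$$

Write $\hat x=\hat v\exp(2\alpha)$ and $x^*=v^*\exp(2\alpha+2\chi)$. Then $\pi=4\hat vv^*\sinh^2\chi$, and $v\cosh2\alpha\le v\hat v/\min\{\hat x,\hat s\}\le2\hat v$. The identity

$$
\sinh^2(\alpha+\chi)+\sinh^2(\alpha-\chi)=2\sinh^2\alpha+2\cosh2\alpha\,\sinh^2\chi
$$

and the bound $v^*\le3\hat v$ now give

$$
v(\sqrt{x^*}-\sqrt{s^*})^2=4vv^*\sinh^2(\alpha+\chi)\le6v(\sqrt{\hat x}-\sqrt{\hat s})^2+4\pi. \tag{23}
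$$

It remains to bound the penalty terms. We have $\hat xs^*\le\pi+2\hat vv^*\le\pi+6\hat x\hat s$. By (15), $a'\le\hat x$ and $\hat s\le a''+6v$. Therefore

$$
a'b''(u^*)\le a's^*\le\pi+6a'\hat s\le\pi+6a'a''+36c. \tag{24}
$$

The same bound holds for $a''b'(u^*)$. Summing (21)–(24) over the indices and using (16) and (20) proves 3). □

**Lemma 3.5** *If $\sigma$ is a sufficiently small absolute constant, then at every time reached by the procedure*

$$
Q\le Ch^2,\qquad E+\int\|\delta\|_W^2\le Cmh^2,\qquad
\nu\le\frac\sigma3v,\qquad\|\nu\|\le C\sigma^{3/2}\theta\|v\|.
$$

**Proof** Take $z^*$ and $u^*$ from Lemma 3.4. Then Lemma 3.3 applies, with $F\le CQ$. We show that in both variants

$$
\Xi\le Ch^2+\frac{8\sigma^3E}m,\qquad\langle D,u^*\rangle_W\le\frac E4+CmQ. \tag{25}
$$

i) In variant A we have $\|u\|_i^2=\|u\|^2+\Omega(u'+u'')^2$. Lemma 3.2 and (8) give $\|D_i\|_i\le m\eta v_i/3$, so $\|\xi_i\|_i\le\sigma\eta v_i/3$. Consequently

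$$
\nu_i\le\frac{\eta}{\sqrt2}\|\xi_i\|_i+\frac{\|\xi_i\|_i^2}{2v_i}\le\eta\|\xi_i\|_i\le\frac\sigma3v_i .
$$

Since $\bar\kappa\eta^2\le\sigma m$, $\sigma m\ge1$ and $\|\xi\|_W^2\le4\sigma^2E/m^2$, we obtain

$$
\bar\kappa\|\nu\|^2\le\frac{4\sigma^3E}m,\qquad\|\xi\|^2\le\frac{4\sigma^3E}m. \tag{26}
$$

This proves the first inequality in (25).

For the second, let $\phi_i^*=\phi_i(u_i^*)$, so that $x_i^*+s_i^*=2\omega_i+\phi_i^*/v_i$. Since $x_i^*s_i^*\ge\omega_i^2$ and $\omega_i\le\frac43v_i$, we have $(x_i^*-s_i^*)^2\le(\phi_i^*/v_i)^2+6\phi_i^*$. Splitting $u_i^*=(r_i,r_i)+(x_i^*-\omega_i,s_i^*-\omega_i)$ gives

$$
\|u_i^*\|_i\le\sqrt{2+4\Omega}\,|r_i|+\sqrt{3\phi_i^*}+\frac{\phi_i^*}{\eta v_i}.
$$

We use the Cauchy–Schwarz inequality for the first two terms and $\|D_i\|_i\le m\eta v_i/3$ for the third. As $\Omega\le\bar\kappa$ and $\sum_i\phi_i^*\le F$,

$$
\langle D,u^*\rangle_W\le2\sqrt E\,(\sqrt6\,h+\sqrt{3F})+mF\le\frac E4+CmQ .
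$$

ii) In variant B we have $\nu=2\theta^2v$. This gives both bounds on $\nu$, because $\theta\le\sigma^2$. By Lemma 2.3 and (9), $[z,z^\circ]\le12\bar\kappa\|v\|^2$. Since $\zeta\le3\theta^2z^\circ$, it follows that $\Xi\le C\theta^2\bar\kappa\|v\|^2\le Ch^2$.

A positive $u\in\mathbb R^2$ satisfies $\|u\|_i\le(s_i^\circ u'+x_i^\circ u'')/v_i^\circ$. Apply this to $z_i^*$ and $z_i$, and use $\|D_i\|_i\le m\theta^2v_i^\circ/3$. By Lemma 2.3,

$$
\langle D,u^*\rangle_W\le m\theta^2\big([z^*,z^\circ]+[z,z^\circ]\big)\le Cm\theta^2\bar\kappa\big(\|G(z^*)\|^2+\|v\|^2\big).
$$

Lemma 3.4 gives $\|G(z^*)\|^2\le9\|\hat v\|^2\le C(\|v\|^2+Q)$. Since $\theta^2\bar\kappa\|v\|^2\le h^2$ and $\theta^2\bar\kappa\le1$, the right side is at most $CmQ$. This proves (25).

Inserting (25) into (10), we find an absolute constant $C_0$ such that

$$
\frac m{2\sigma}\Psi+\frac34E+\frac12\int\|\delta\|_W^2\le C_0m(\Psi+h^2)+C_0\sigma^3E .
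$$

If $\sigma\le1/(4C_0)$, this implies

$$
\frac m{4\sigma}\Psi+\frac12E+\frac12\int\|\delta\|_W^2\le C_0mh^2 .
$$

The bound on $Q$ now follows from (25). In variant A the bound on $\|\nu\|$ follows from (26). □

**Corollary 3.6** *Procedure 2 stops after $O(m)$ rounds. It can be carried out with $O(m)$ solves and $O(m(n+m^2))$ further operations. Besides $M$ and the factors of $H$, it stores $O(n+m^2)$ numbers.*

**Proof** By Lemma 3.5 and $h\le\beta$, we have $E+\int\|\delta\|_W^2\le Cm\beta^2$ at all times. An index that has left level $\ell$ contributes at least $\frac12 2^{3\ell/4}\beta^2$ to $E$. Thus the sets $\mathcal I_\ell=\{i:\ell_i\ge\ell\}$ satisfy

$$
|\mathcal I_{\ell+1}|\le Cm\,2^{-3\ell/4},\qquad\ell\ge0. \tag{27}
$$

So there are $O(m)$ level increases in total, and $O(m)$ rounds end by rule (c). The bound on $\int\|\delta\|_W^2$ shows that $O(m)$ rounds end by rule (b). At most $m+1$ rounds end by rule (a). The cost of a round is established in the Appendix. □

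We can now show that a corrector step reduces the gap and preserves (8).

**Theorem 3.7** *Suppose that (8) and (9) hold and that $\sigma$ is a sufficiently small absolute constant. Then $z^+\in\mathcal F^0$,*

$$
(x^+)^{\rm T}s^+\le\Big(1-\frac{\sigma\theta}4\Big)x^{\rm T}s,
$$

*and (8) holds at $z^+$. In variant B, also $z^+\ge\theta^2z^\circ$.*

**Proof** Let $v^+,\lambda^+,\rho^+$ be the quantities belonging to $z^+$. We apply Lemma 3.4 at $t=m$, where $\tau=\sigma$. Since $\theta\bar\kappa\le\sigma^2$, we have $h^2\le4\sigma^2\theta\|v\|^2$. Lemmas 3.1, 3.4 and 3.5 give

$$
\|v^+\|^2\le\Big(1-\frac{\sigma\theta}2+C\sigma^{3/2}\theta\Big)\|v\|^2 .
$$

Fix $\sigma$ so small that Lemma 3.5 holds, the last factor is at most $1-\sigma\theta/4$, and $\|\nu\|\le\sigma\theta\|v\|/8$. Then the gap decreases as claimed, and $\lambda^+\le\lambda$.

By Lemma 3.4 1),

$$
v^+\ge(1-\sigma)v+\sigma\omega-\nu. \tag{28}
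$$

Using $\omega\ge\lambda e$ and $\nu\le\sigma v/3$, we get

$$
v^+\ge\big(1-\tfrac43\sigma\big)\tfrac34\lambda e+\sigma\lambda e=\tfrac34\lambda e\ge\tfrac34\lambda^+e .
$$

Inequality (28) also gives $\rho^+\le(1-\sigma)\rho+\nu$, so $\|\rho^+\|\le(1-\frac\sigma2)\frac\theta4\|v\|$. Using $\omega\ge(1-\theta)v$ in (28) gives

$$
\|v^+\|\ge(1-\sigma\theta)\|v\|-\|\nu\|\ge\big(1-\tfrac\sigma2\big)\|v\|.
$$

Thus $\|\rho^+\|\le\frac\theta4\|v^+\|$, and (8) holds at $z^+$. In variant B, (15) and Lemma 3.2 give $z^+\ge\zeta\ge\theta^2z^\circ$. □

The main result follows.

**Theorem 3.8** *Let $M\in P_*(\kappa)$, $\gamma\in(0,\frac14]$, $(x^0,s^0)\in\mathcal N_\infty^-(\gamma)$ and $0<\varepsilon<(x^0)^{\rm T}s^0$. Put $L=\lceil\log_2((x^0)^{\rm T}s^0/\varepsilon)\rceil$. Algorithm 1 keeps its iterates in $\mathcal N_\infty^-(\gamma/2)$, makes one factorization per iteration, and stops with $x^{\rm T}s\le\varepsilon$. In the arithmetic model of Section 2, the following bounds hold with absolute constants.*

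1) *For every integer $m\ge1/\sigma$, variant A stops after*
$$
O\left(\Big(1+\kappa+\frac1m\sqrt{\frac{(1+\kappa)n}\gamma}+\frac{1+\kappa}{m^{3/2}}\sqrt{\frac n\gamma}\,\Big)L\right)
$$
*iterations. Each takes $O(m)$ solves and $O(m(n+m^2))$ further operations.*

2) *Variant B stops after at most $L$ iterations. Each takes $O((1+\kappa)^{5/2}\sqrt{n/\gamma})$ solves and $O((1+\kappa)^{11/2}(n/\gamma)^{3/2})$ further operations.*

**Proof** At the starting point $v\ge\lambda e$, so (8) holds. Whenever $z^\circ$ is reset to $z$, condition (9) follows from (8).

Consider a later corrector step within an iteration of variant B. The first inequality of (9) persists because $\lambda$ decreases. The second holds by the stopping rule of the corrector loop, and the third by Theorem 3.7. By induction, Theorem 3.7 applies to every corrector step. By (8), every iterate satisfies $xs\ge\frac9{16}\gamma\mu_ge$.

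It follows that $\lceil4/(\sigma\theta)\rceil$ corrector steps halve the gap. In variant A this gives $O(L/\theta)$ iterations, and 1) follows from the definition of $\theta$ and Corollary 3.6.

In variant B every iteration halves the gap, so there are at most $L$ iterations. Each contains $O(\bar\kappa)$ corrector steps with $m=O(\bar\kappa^{3/2}\sqrt{n/\gamma})$. Corollary 3.6 now gives 2). □

**Corollary 3.9** *Under the assumptions of Theorem 3.8, let $\gamma$ be fixed and let $m=\lceil\sigma^{-1}(\sqrt{n/\bar\kappa}+n^{1/3})\rceil$. Then variant A stops after $O((1+\kappa)L)$ iterations and*

$$
O\Big(\big(\sqrt{(1+\kappa)n}+(1+\kappa)n^{1/3}\big)L\Big)
$$

*solves. The number of further operations is $O(n)$ times this bound, and the additional storage is $O(n)$.*

**Proof** For this $m$ we have $\sqrt{\bar\kappa n}/m\le\bar\kappa$, $\sqrt n/m^{3/2}\le1$ and $m^2=O(n)$. Apply Theorem 3.8 1) and Corollary 3.6. □

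**Remark 3.2** Let $\gamma$ be fixed. For dense $M$ and classical arithmetic, a factorization costs $O(n^3)$ operations and a solve costs $O(n^2)$. Variant B then takes $O(n^3L)$ operations for all $\kappa\le n^{1/5}$.

If $M$ has a fixed stencil on a cubic grid in three dimensions, so does $H$. With nested dissection [12], a factorization costs $O(n^2)$ operations and a solve costs $O(n^{4/3})$. Corollary 3.9 then gives $O((1+\kappa)n^2L)$ operations.

## 4. Conclusion

From a strictly feasible point in a fixed wide neighborhood, one factorization and $O((1+\kappa)^{5/2}\sqrt n)$ solves suffice to halve the gap of a $P_*(\kappa)$ LCP. Compared with [3], this removes $n$ and $\kappa$ from the iteration bound and divides the bound on the number of solves by $n$. With $O(1+\kappa)$ factorizations per halving, the number of solves falls to $O(\sqrt{(1+\kappa)n}+(1+\kappa)n^{1/3})$.

As in [3], the algorithm takes $\kappa$ as an input. The results are worst-case bounds with unoptimized constants, and we report no numerical experiments. We do not know whether the exponent $5/2$ in variant B can be lowered.

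## 5. Appendix

**Completion of the proof of Corollary 3.6** We store the block of $P$ whose rows and columns belong to $\mathcal I_1$. When an index enters $\mathcal I_1$, two solves give its two columns of $P$. Its rows are then known too, because $WP$ is symmetric and $W$ has one $2\times2$ block per index. By (27), maintaining the stored block takes $O(m)$ solves and $O(m^2)$ storage in total.

Since $\delta=-(I-P)p-Pw$, we have

$$
\|\delta\|_W^2=\langle p,p-Pp\rangle_W+\langle w,Pw\rangle_W .
$$

Suppose that $p$ and $w$ change only on a set $\mathcal J\subseteq\mathcal I_1$, and that $Pp$ and $Pw$ are known on $\mathcal J$. Then the stored block lets us update these entries and the number $\|\delta\|_W^2$ in $O(|\mathcal J|^2)$ operations.

At the start of a round we refresh all indices and compute $Pp$ and $Pw$ by two solves. The levels stay fixed during the round. We process the dyadic subintervals of $[t_0,t_0+1]$ recursively, keeping $\|\delta\|_W^2$ and its integral up to date.

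In the interior of a dyadic interval of length $2^{-\ell}$, only indices in $\mathcal I_{\ell+1}$ are due. The call for this interval receives the initial values of $Pp$, $Pw$, $d$ and $a$ on $\mathcal I_{\ell+1}$. On that set it returns the final values of $p$ and $w$ and the integrals of $p$, $w$ and $b(p)$. If $\mathcal I_{\ell+1}$ is empty, $\delta$ is constant on the interval, and rules (a) and (b) are checked in $O(1)$ operations. Otherwise the call proceeds as follows.

1. Process the left half of the interval.
2. From the returned values and the stored block, compute $Pp$, $Pw$, $d$ and $a$ on $\mathcal I_{\ell+1}$ at the midpoint.
3. Check rule (c), refresh the indices in $\mathcal I_{\ell+1}$, and update $\|\delta\|_W^2$ and the entries of $Pp$ and $Pw$ on that set.
4. Process the right half.

If a stopping rule applies, all open calls return their values at the stopping time. Apart from its two subcalls, a call costs $O(|\mathcal I_{\ell+1}|^2)$ operations. There are at most $2^\ell$ calls for intervals of length $2^{-\ell}$. By (27), the whole recursion costs

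$$
O\Big(1+\sum_{\ell\ge0}2^\ell|\mathcal I_{\ell+1}|^2\Big)=O\Big(m^2\sum_{\ell\ge0}2^{-\ell/2}\Big)=O(m^2).
$$

At the end of the round, one more solve applies $P$ to the integral of $p-w$ over the round. This gives $d$ for all indices, as well as the contribution of the round to (7). A round therefore takes three solves and $O(n+m^2)$ further operations. The open calls hold $O(\sum_{\ell\ge1}|\mathcal I_\ell|)=O(m)$ numbers, so the total storage is $O(n+m^2)$. □
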